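\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xin}{X_{\mathrm{init}}}

\begin{document}

\title{Optimal Width-Independent Convergence for Positive Semidefinite Programs via Iterative Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive semidefinite program, in the super-operator form of Jain and Watrous, has a matrix variable and constraints given by positive linear maps. Their method for this class slows down as the input becomes ill-conditioned, and the width-independent methods found since handle only special cases.

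We give a monotone reweighting algorithm for the whole class, with packing and covering constraints allowed together. It finds a $(1+\eps)$-approximate solution after $\otil(\sqrt{\nu}/\eps^{5/2})$ evaluations of the maps and their adjoints, where $\nu$ is the smaller of the order of the variable and the total order of the constraints. The bound does not depend on the entries of the input.

We also prove that every deterministic algorithm needs $\Omega(\sqrt\nu)$ evaluations for a constant-factor approximation, even for completely positive maps. This determines the deterministic query complexity of the class at constant accuracy, up to logarithms. It also shows that the cube-root rate of iteratively reweighted least squares for $\ell_1$ regression (Ene--Vladu, ICML '19) does not extend to one-sided reweighting for the nuclear norm.
\end{abstract}

\section{Introduction}

Linear programs with nonnegative coefficients can be solved to constant relative accuracy with polylogarithmically many matrix--vector products, however badly their entries are scaled~\cite{LN93,You01}. Algorithms whose iteration count is insensitive to the entries are called \emph{width-independent}. How far this phenomenon extends to semidefinite programs has been studied since the work of Jain and Watrous~\cite{JW09}.

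The semidefinite counterpart of a nonnegative matrix is a \emph{positive map}: a linear map between spaces of symmetric matrices which preserves positive semidefiniteness. Given positive maps $\cP:\Sy^n\to\Sy^{n_p}$ and $\cC:\Sy^n\to\Sy^{n_c}$, we consider
\begin{equation}\label{eq:sdp}
\OPT=\min\{\lambda_{\max}(\cP(X)) : \cC(X)\succeq I,\ X\succeq0\}.
\end{equation}
We call $\cP$ the packing map and $\cC$ the covering map. Positive definite right-hand sides other than $I$ are absorbed by a congruence. When one of the maps is scalar valued the instance is \emph{pure}, and we recover the strictly positive programs of~\cite{JW09}. When both maps read only the diagonal of $X$, we recover the mixed packing--covering programs of~\cite{JLL20}.

Ene and Vladu~\cite{EV19} noticed a resemblance between width-independent solvers and their iteratively reweighted least squares (IRLS) method, and proposed to study the connection. Their method only ever increases weights, tracks one potential, and solves $\ell_1$ regression on $m$ coordinates to constant accuracy in $\otil(m^{1/3})$ iterations, regardless of conditioning. The connection is in fact an inclusion. By a Schur complement, their formulation in terms of conductances reads
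\[
\min_{Ax=b}\|x\|_1^2=\min\Big\{\textstyle\sum_i c_i : A\operatorname{diag}(c)A^\top\succeq bb^\top,\ c\ge0\Big\}.
\]
So their IRLS is a width-independent solver for a covering program with a diagonal variable and a rank-one right-hand side. This suggests that the right goal for~\eqref{eq:sdp} is a small power of the dimension, and raises the question of which power.

We show that the answer is the square root. A method which only increases its weights attains this rate on every instance, and no deterministic method which accesses the maps by evaluating them does better.

\subsection{Main Theorems}

A \emph{query} is an evaluation of $\cP$, $\cC$ or one of their adjoints at a symmetric matrix. Put
\[
\nu=\min\{n,\ n_p+n_c\},\qquad d=n+n_p+n_c .
\]
The notation $\otil$ hides polylogarithmic factors in $d/\eps$. We assume that $\cC(I)\succ0$ and $\cP^*(I)\succ0$. These conditions say that the program is feasible and that no direction is free of cost.

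\begin{theorem}\label{thm:upper}
There is a deterministic algorithm which, given positive maps $\cP,\cC$, an accuracy $\eps\in(0,1)$ and a target $M>0$, does one of the following:
\begin{enumerate}
\item returns $X\succeq0$ with $\cC(X)\succeq I$ and $\cP(X)\preceq(1+\eps)M\cdot I$;
\item returns a dual solution proving that $\OPT\ge(1-\eps)M$.
\end{enumerate}
It makes
\[
O\!\left(\frac{\sqrt{\nu}\,\log^4(d/\eps)}{\eps^{5/2}}\right)
\]
queries, and performs $O(1)$ products and eigendecompositions of matrices of order at most $d$ per query.
\end{theorem}

A binary search removes the need for $M$ at the cost of an $\otil(1)$ factor (Section~\ref{sec:opt}). The dependence on the dimensions is optimal for every triple $(n,n_p,n_c)$.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge1$. Any deterministic algorithm which always outputs a number in $[\OPT,\alpha\,\OPT]$ makes at least $\frac1{20}\sqrt{\nu/\alpha}$ queries in the worst case. This holds even if both maps are completely positive and one of them is $X\mapsto\tr(X)I$.
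\end{theorem}

When $n\le n_p+n_c$, the dependence on $\alpha$ is optimal too. Up to logarithms, the best ratio achievable deterministically with $T\le\sqrt n$ queries is then $n/T^2$.

\begin{theorem}\label{thm:trade}
For $3\le\alpha\le n$, a primal and a dual solution whose values are within a factor $\alpha$ can be found deterministically with $\otil(\sqrt{n/\alpha})$ queries.
\end{theorem}

For an example with a matrix variable and both kinds of constraints, take a metric $(\delta_{ij})$ on $n$ points. Let $X$ act on $\mathbf 1^\perp$, and let $\cP(X)=\cC(X)$ be diagonal with entries $(X_{ii}+X_{jj}-2X_{ij})/\delta_{ij}^2$. Then $\sqrt{\OPT}$ is the least distortion of a Euclidean embedding~\cite{LLR95}. Theorem~\ref{thm:upper} approximates it using $\otil(\sqrt n/\eps^{5/2})$ products and eigendecompositions of order $n$, for any aspect ratio.

We work in exact arithmetic and do not claim that the exponent of $\eps$ is best possible. The lower bound concerns deterministic algorithms, and it uses the off-diagonal entries of the variable. It therefore does not apply to the subclass with a diagonal variable.

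\subsection{Relation to Previous Positive SDP Solvers and IRLS Methods}

The algorithm of Jain and Watrous~\cite{JW09} is efficient on pure instances of bounded width. Polylogarithmic iteration counts without such a restriction are known for packing programs with a diagonal variable and a scalar objective~\cite{JY11,PTZ16,ALO16}. For packing linear programs, Diakonikolas and Kornowski~\cite{DK26} recently determined the deterministic query complexity up to logarithms. Our query model is the matrix version of theirs.

Matrix covering constraints have been harder, already for a diagonal variable. Elbassioni and Makino~\cite{EM18} treat pure instances with a number of iterations roughly linear in the order of the matrices. A polylogarithmic bound for mixed instances was announced in~\cite{JLL20}, but the authors later found an error. Their note says that they expect their analysis to give a bound linear in the number of variables and polylogarithmic in the width. The problem is restated as open in~\cite{JLM23}, which solves the case of proportional maps with a polynomial dependence on a relative condition number. We know of no published width-independent query bound for~\eqref{eq:sdp} that is sublinear in the dimension. Interior point methods take about $\sqrt d$ steps, but each step solves a Newton system in $\Theta(n^2)$ unknowns.

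On the regression side, the cube-root rate goes back to Christiano et al.~\cite{CKMST11}. It was obtained by a pure reweighting rule in~\cite{EV19}, and in terms of the smaller dimension in~\cite{JLS22,ENV25}. Square-root rates for norm minimization and for positive linear programs follow from rounding and smoothing~\cite{Nes08,BI06}. The classical matrix versions of IRLS~\cite{FRW11,MF12} minimize the nuclear norm using a weight matrix on one side. Corollary~\ref{cor:irls} shows that no deterministic rule of this kind has a cube-root rate.

\section{Preliminaries}

\subsection{Basic Notation}

\paragraph{Matrices.} We write $\Sy^n$ for the real symmetric $n\times n$ matrices, $\ip AB=\tr(A^\top B)$, and $\|A\|$ for the spectral norm. Since the trace of a positive semidefinite matrix bounds its eigenvalues,
\begin{equation}\label{eq:trace}
A\preceq\ip{A}{B^{-1}}\,B\qquad(A\succeq0,\ B\succ0).
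\end{equation}
We use the following standard facts~\cite{Bha97,Dav57}. The Golden--Thompson inequality states that $\tr e^{A+B}\le\tr(e^Ae^B)$. On positive definite matrices, the inverse is operator decreasing and operator convex, and the logarithm is operator increasing and operator concave. A symmetric convex function of the eigenvalues is a convex function of the matrix.

\paragraph{Maps.} The adjoint of a positive map is positive. A map is \emph{completely positive} if it has the form $X\mapsto\sum_jK_jXK_j^\top$. As $\pm\cP(X)\preceq\|X\|\cP(I)$, all values of $\cP$ are supported on the range of $\cP(I)$. The algorithm restricts to this range, so for the upper bounds we assume $\cP(I)\succ0$.

\paragraph{Normalization.} Dividing $\cP$ by $M$, we take the target to be $1$. In Sections 2--6 we assume $\eps\le1/10$, and set
\[
q=\lceil \eps^{-1}\ln d\rceil,\qquad \tau=\frac1{4q},\qquad \Xin=\frac1n\,\cP^*(I)^{-1}.
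\]
Then $\tr\cP(\Xin)=1$, and by~\eqref{eq:trace} every $X\succeq0$ satisfies
\begin{equation}\label{eq:growth}
X\preceq n\tr(\cP(X))\,\Xin\preceq d^2\lambda_{\max}(\cP(X))\,\Xin .
\end{equation}

\subsection{Proof Technique}

The algorithm increases $X$ while decreasing a convex potential $\Phi$, which is a smoothed packing value minus a smoothed covering value minus a log-determinant. The potential can fall by only $\otil(\nu)$ before $X$ becomes a solution. If it stops falling, we want to build a dual certificate by averaging gradients. Matrix multiplicative weights~\cite{AK07} does this from $\otil(\gamma/\eps^2)$ gradients of width $\gamma$, provided that each of them has nonnegative inner product with the matrix the learner proposed.

In~\cite{CKMST11,EV19} the learner's weights are the iterate itself, and large widths are charged to their monotone growth. For a matrix variable this breaks down, because the matrix exponential is not operator monotone. We therefore separate the two roles. The learner only proposes a direction $U\succ0$, and we minimize $\Phi$ on the ray $X+\theta U$, $\theta\ge0$.

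If this lowers $\Phi$ by at least $\tau\gamma$, we move; that can happen $\otil(\nu/(\eps\gamma))$ times. If not, we stay and give the gradient at the minimizer to the learner. The main point is that a small decrease forces this gradient to have width $O(\gamma)$, in a metric built from the gradients at the points we have moved to. Balancing gives $\gamma\approx\sqrt{\nu/\eps}$. The division into serious and null steps comes from bundle methods~\cite{Lem75}. Coupling a descent sequence with a regret minimizer appears in~\cite{AO17,NGGD21}, and growing a metric from past gradients in~\cite{DHS11}.

For the lower bound we plant a bidiagonal matrix $K$ of norm about $\sqrt n$ in the map $X\mapsto\tr(X)I+KXK^\top$. The optimal value then depends on the far end of a chain of length about $\sqrt n$, as in the classical bounds for matrix--vector queries~\cite{NY83}. The difficulty is that a query such as $X=I$ sees the entire chain at once. We prove that each new vector of the chain can be chosen so that all earlier queries confuse it with a matrix of norm $O(1/n)$. Its contribution can then be cancelled exactly, and the term $\tr(X)I$ is large enough to keep the map completely positive.

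\subsection{Approximate Solutions and Infeasibility Certificates}

\paragraph{Certificates.} Lower bounds on $\OPT$ come from weak duality.

\begin{lemma}\label{lem:dual}
If $Y,Z\succeq0$, $Y\ne0$ and $\cC^*(Z)\preceq\cP^*(Y)$, then $\OPT\ge\tr Z/\tr Y$.
\end{lemma}
\begin{proof}
For feasible $X$ we have $\tr Z\le\ip{\cC(X)}Z\le\ip{\cP(X)}Y\le\lambda_{\max}(\cP(X))\tr Y$.
\end{proof}

\paragraph{Solutions.} We smooth the extreme eigenvalues by
\[
N(X)=\big(\tr\cP(X)^q\big)^{1/q}\ge\lambda_{\max}(\cP(X)),\qquad
F(X)=\big(\tr\cC(X)^{-q}\big)^{-1/q}\le\lambda_{\min}(\cC(X)).
\]
Both functions are monotone and homogeneous of degree one; $N$ is convex and $F$ is concave. Call $X\succ0$ \emph{good} if $F(X)\ge(1-\eps)N(X)$. In that case $X/F(X)$ is feasible and has value at most $1/(1-\eps)$.

The gradients are $\nabla N(X)=\cP^*(Y(X))$ and $\nabla F(X)=\cC^*(Z(X))$, where
\[
Y(X)=\big(\cP(X)/N(X)\big)^{q-1},\qquad Z(X)=\big(\cC(X)/F(X)\big)^{-q-1}.
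\]
Their traces have the forms $\sum_iw_i^{1-1/q}$ and $\sum_iw_i^{1+1/q}$, each for a probability vector $w$ with at most $d$ entries. By Jensen's inequality and $d^{1/q}\le e^\eps$,
\begin{equation}\label{eq:traces}
\tr Y(X)\le e^{\eps},\qquad \tr Z(X)\ge e^{-\eps}.
\end{equation}

\section{The Algorithm}

\subsection{The Potential}

Let $\cB$ be either the identity map on $\Sy^n$ or the map $X\mapsto\cP(X)\oplus\cC(X)$, and let $r\in\{n,\,n_p+n_c\}$ be the order of its values. Everything in this section and the next holds for both choices. In both, $\cB(\Delta)\preceq\cB(X)$ implies $\cP(\Delta)\preceq\cP(X)$ and $\cC(\Delta)\preceq\cC(X)$. On the convex cone $\Omega=\{X\in\Sy^n:\cB(X)\succ0\}$, which contains every $X\succ0$, define
\[
V(X)=\ln\frac{\det\cB(X)}{\det\cB(\Xin)},\qquad \Phi=N-F-V .
\]
The function $\Phi$ is convex. We name the gradients as follows:
\[
L(X)=\nabla V(X)=\cB^*(\cB(X)^{-1}),\qquad Q=\nabla N,\qquad G=\nabla F+L .
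\]
Thus $\nabla\Phi=Q-G$ with $Q,G\succeq0$. The matrix $L(X)$ is positive definite, and $L$ is operator decreasing and operator convex. The range of the potential will be measured by
\[
\Gamma=r\ln(2d^3/\eps)\ge 6r .
\]
The algorithm needs a line search. It is a bisection, which we analyze in Appendix~\ref{app:line}.

\begin{lemma}\label{lem:line}
Let $X\succeq\Xin$, $\Phi(X)\le\Gamma$ and $U\succ0$. With $O(\log(d/\eps))$ queries one can find a point $X'=X+\theta U$, $\theta\ge0$, which is either good or satisfies
\begin{equation}\label{eq:line}
\ip{\nabla\Phi(X')}U\ge0\qquad\text{and}\qquad\theta\,\ip{\nabla\Phi(X')}U\le\tau .
\end{equation}
\end{lemma}

\subsection{The Reweighting Routine}

Algorithm~\ref{alg} maintains a primal weight $X\in\Sy^n$ and a dual weight $W\in\Sy^{n_p}$, both of which only increase. The matrix $R=\cP^*(W)$ is the metric in which widths are measured, and $S$ is the state of the learner. The parameter $\beta\ge1$ equals $1$ except in the proof of Theorem~\ref{thm:trade}.

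\begin{algorithm}[ht]
\caption{$\textsc{Reweight}(X_0,W_0,\beta)$}\label{alg}
\begin{algorithmic}[1]
\STATE $\gamma=4\sqrt{\beta q\Gamma}$, \quad $\eta=\eps/(56\gamma)$, \quad $T=\lceil\ln(n\gamma)/(\eps\beta\eta)\rceil$.
\STATE $X=X_0$, \quad $W=W_0+Y(X_0)/\gamma$, \quad $S=0$, \quad $t=0$.
\WHILE{$t<T$}
\STATE $R=\cP^*(W)$.
\IF{some $u$ with $u^\top Ru=1$ has $u^\top G(X)u>6\gamma$}
\STATE $X'=X+\tau uu^\top$.
\ELSE
\STATE $U=R^{-1/2}\exp(R^{-1/2}SR^{-1/2})R^{-1/2}$; obtain $X'$ from Lemma~\ref{lem:line}.
\ENDIF
\IF{$X'$ is good}
\STATE \textbf{return} $X'$.
\ELSIF{$\Phi(X')\le\Phi(X)-\tau\gamma$}
\STATE $X=X'$, \quad $W=W+Y(X')/\gamma$. \hfill (serious step)
\ELSE
\STATE $t=t+1$, \quad $X_t=X'$, \quad $S=S+\eta\big((1-\eps)G(X')-Q(X')\big)$. \hfill (null step)
\ENDIF
\ENDWHILE
\STATE \textbf{return} $\bar X=\frac1T\sum_{t=1}^TX_t$, \ $\bar Y=\frac1{1-\eps}\big(\frac1T\sum_{t=1}^TY(X_t)+\eps\beta W\big)$, \ $\bar Z=\frac1T\sum_{t=1}^TZ(X_t)$.
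\end{algorithmic}
\end{algorithm}

\paragraph{Correctness.} Call $(X_0,W_0)$ a \emph{valid start} if
\[
X_0\succeq\Xin,\qquad \Phi(X_0)\le\Gamma,\qquad W_0\succeq0,\qquad L(X_0)\preceq\cP^*(W_0).
\]
The next lemma is proved in Section~\ref{sec:analysis}.

\begin{lemma}\label{lem:phase}
From a valid start, Algorithm~\ref{alg} stops within $2T+1$ iterations. It returns either a good point, or a triple with $\bar X\succeq X_0$, $\Phi(\bar X)\le\Phi(X_0)+\tau$, $\bar Y,\bar Z\succeq0$, and
\begin{gather}
\cC^*(\bar Z)+L(\bar X)\preceq\cP^*(\bar Y),\label{eq:cert}\\
\tr\bar Z\ge e^{-\eps},\qquad \tr\bar Y\le\frac{e^\eps+\eps\beta(1+\tr W_0)}{1-\eps}.\label{eq:certtr}
\end{gather}
\end{lemma}

Inequality~\eqref{eq:cert} has two uses. Without the term $L(\bar X)$ it is a certificate. Without the term $\cC^*(\bar Z)$ it allows us to restart from $(\bar X,\bar Y)$.

\section{The Algorithm Analysis}\label{sec:analysis}

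\subsection{Preliminaries on the Potential}

We first bound the potential from below.

\begin{lemma}\label{lem:range}
If $X\succ0$ is not good, then $\Phi(X)>\frac\eps2N(X)-\Gamma$.
\end{lemma}
\begin{proof}
By~\eqref{eq:growth}, $V(X)\le r\ln(d^2N(X))$. Since $\ln y\le\ln(2r/\eps)+\eps y/(2r)$ and $r\le d$, this gives $V(X)\le\Gamma+\frac\eps2N(X)$. On the other hand $N(X)-F(X)>\eps N(X)$.
\end{proof}

The following estimate takes the place of the bounds in~\cite{EV19} on how energy changes under reweighting. It needs only positivity of the maps. Its proof, in Appendix~\ref{app:hess}, uses a trace inequality of the same type as the extended Lieb--Thirring inequality of~\cite{ALO16}.

\begin{lemma}\label{lem:hess}
Let $f\in\{N,F,V\}$, $X\in\Omega$ and $\Delta\succeq0$.
\begin{enumerate}
\item If $\cB(\Delta)\preceq c\,\cB(X)$, then $|\nabla^2f(X)[\Delta,\Delta]|\le(q+1)\,c\,\ip{\nabla f(X)}\Delta$.
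\item If $\ip{L(X)}\Delta\le1$ and $|s|\le\tau$, then $X+s\Delta\in\Omega$ and
\[
\tfrac12\ip{\nabla f(X)}\Delta\le\ip{\nabla f(X+s\Delta)}\Delta\le2\ip{\nabla f(X)}\Delta .
\]
\end{enumerate}
\end{lemma}

It follows that a single scalar, the Bregman divergence of $\Phi$, controls both parts of the gradient in the Loewner order. The two points need not be close.

\begin{lemma}\label{lem:breg}
Let $X,X'\in\Omega$ and $L(X)\preceq R$. Put $D=\Phi(X)-\Phi(X')-\ip{\nabla\Phi(X')}{X-X'}$. Then
\[
Q(X')\preceq2Q(X)+\frac D\tau R,\qquad G(X')\preceq2G(X)+\frac D\tau R .
\]
\end{lemma}
\begin{proof}
Let $\hat F=F+V$. We have $D=D_1+D_2$, where
\[
D_1=N(X)-N(X')-\ip{Q(X')}{X-X'},\qquad D_2=\hat F(X')+\ip{G(X')}{X-X'}-\hat F(X).
\]
Both terms are nonnegative, so each is at most $D$. Fix $u$ with $u^\top Ru=1$ and let $\Delta=uu^\top$, so that $\ip{L(X)}\Delta\le1$. We compare $N$ and $\hat F$ with their tangent planes at $X'$ on one side, and use Lemma~\ref{lem:hess}(2) on the other:
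\begin{align*}
N(X)-D_1+\tau\ip{Q(X')}\Delta&\le N(X+\tau\Delta)\le N(X)+2\tau\ip{Q(X)}\Delta,\\
\hat F(X)+D_2-\tau\ip{G(X')}\Delta&\ge\hat F(X-\tau\Delta)\ge\hat F(X)-2\tau\ip{G(X)}\Delta .
\end{align*}
Rearranging proves both inequalities in the direction $u$, which was arbitrary up to scale.
\end{proof}

\subsection{The Width of Null Steps}

Fix a valid start. The matrices $X$ and $W$ only increase, $\Phi(X)$ only decreases, and $W$ always contains the term $Y(X)/\gamma$ for the current $X$. Hence at the beginning of each iteration
\begin{equation}\label{eq:inv}
X\succeq X_0,\qquad \Phi(X)\le\Phi(X_0)\le\Gamma,\qquad L(X)\preceq L(X_0)\preceq R,\qquad Q(X)\preceq\gamma R .
\end{equation}
In particular $R\succ0$, and Lemma~\ref{lem:line} applies.

\begin{lemma}\label{lem:width}
In every null step, $X'$ satisfies~\eqref{eq:line}, $Q(X')\preceq14\gamma R$ and $G(X')\preceq14\gamma R$.
\end{lemma}
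\begin{proof}
If $X'=X+\tau uu^\top$, then Lemma~\ref{lem:hess}(2) and~\eqref{eq:inv} give
\[
\Phi(X')-\Phi(X)\le\tau\big(2u^\top Q(X)u-\tfrac12u^\top G(X)u\big)\le\tau(2\gamma-3\gamma)=-\tau\gamma,
\]
so the step is not null. In a null step, therefore, $G(X)\preceq6\gamma R$ and $X'$ comes from the line search. It is not good, so it satisfies~\eqref{eq:line}. The divergence in Lemma~\ref{lem:breg} is then
\[
D=\Phi(X)-\Phi(X')+\theta\ip{\nabla\Phi(X')}U\le\tau\gamma+\tau\le2\tau\gamma .
\]
Consequently $Q(X')\preceq2\gamma R+2\gamma R$ and $G(X')\preceq12\gamma R+2\gamma R$.
\end{proof}

\subsection{Convergence Proof}

The learner's metric changes at every serious step. We show that this costs almost nothing, because the usual potential
\[
\Psi(S,R)=\tr\exp(R^{-1/2}SR^{-1/2})
\]
depends only on the eigenvalues of $S$ relative to $R$.

\begin{lemma}\label{lem:mmw}
A null step does not increase $\Psi$. A serious step increases it by at most $n$.
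\end{lemma}
\begin{proof}
Consider a null step. Write $\hat A=R^{-1/2}AR^{-1/2}$, abbreviate $G=G(X')$ and $Q=Q(X')$, and let $H=(1-\eps)G-Q$. By Lemma~\ref{lem:width}, $\|\eta\hat H\|\le1$ and
\[
\hat H^2\preceq2(\hat G^2+\hat Q^2)\preceq28\gamma(\hat G+\hat Q).
\]
Note that $\tr(e^{\hat S}\hat A)=\ip AU$. By Golden--Thompson and $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\Psi(S+\eta H,R)\le\Psi(S,R)+\eta\ip HU+28\gamma\eta^2\ip{G+Q}U .
\]
By~\eqref{eq:line}, $\ip GU\le\ip QU$. So the last two terms sum to at most $\eta(-\eps+56\gamma\eta)\ip QU=0$.

A serious step keeps $S$ and replaces $R$ by some $R'\succeq R$. For every $v\ne0$,
\[
\frac{v^\top Sv}{v^\top R'v}\le\max\Big\{0,\frac{v^\top Sv}{v^\top Rv}\Big\}.
\]
By Courant--Fischer the ordered eigenvalues of $\hat S$ before and after the step satisfy $\lambda_i'\le\max\{0,\lambda_i\}$. Hence $e^{\lambda_i'}\le1+e^{\lambda_i}$, and we sum over $i$.
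\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Each serious step lowers $\Phi$ by at least $\tau\gamma$ and ends at a point which is not good. By Lemma~\ref{lem:range}, there are at most
\[
\frac{2\Gamma}{\tau\gamma}=\frac{8q\Gamma}{\gamma}=\frac{\gamma}{2\beta}\le T
\]
such steps. There are at most $T$ null steps, which gives the iteration bound.

Suppose that a triple is returned. Each $X_t$ dominates $X_0$. By convexity,~\eqref{eq:line} and~\eqref{eq:inv}, it also satisfies $\Phi(X_t)\le\Phi(X_0)+\tau$. Both properties pass to the average $\bar X$.

Initially $\Psi=n$. By Lemma~\ref{lem:mmw}, at the end $\Psi\le n(1+\gamma/2)\le n\gamma$, and so $S\preceq\ln(n\gamma)\,\cP^*(W)$. Dividing by $\eta T$ and expanding $S$,
\[
\frac{1-\eps}T\sum_{t=1}^T\Big(\cC^*(Z(X_t))+L(X_t)\Big)\preceq\cP^*\Big(\frac1T\sum_{t=1}^TY(X_t)+\eps\beta W\Big).
\]
Operator convexity of $L$ now yields~\eqref{eq:cert}. Finally, \eqref{eq:traces} gives $\tr\bar Z\ge e^{-\eps}$ and
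\[
\tr W\le\tr W_0+e^\eps(1+\gamma/2)/\gamma\le\tr W_0+1,
\]
from which~\eqref{eq:certtr} follows.
\end{proof}

\section{Using Phases to Obtain a Warm Start}\label{sec:phases}

The certificate of Lemma~\ref{lem:phase} is accurate when $\tr W_0=O(1)$. We only have a start with $\tr W_0\le d^3$ at hand, but each call to the routine shrinks this trace geometrically.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\cB$ so that $r\le\nu$, and let $\beta=1$. The pair $(\Xin,\,rnI)$ is a valid start. Indeed, $\Phi(\Xin)\le N(\Xin)\le1$, and by~\eqref{eq:trace},
\[
L(\Xin)\preceq\ip{L(\Xin)}{\Xin}\,\Xin^{-1}=rn\,\cP^*(I).
\]
We call \textsc{Reweight} $\lceil2\ln d\rceil+1$ times, starting each later call from the pair $(\bar X,\bar Y)$ returned by the previous one. If a call returns a good point we stop. There are at most $q$ calls, so the potential at every start is at most $1+q\tau\le\Gamma$. Together with~\eqref{eq:cert}, this shows that all starts are valid.

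Let $y_j$ be the trace of the starting dual weight after $j$ calls, so that $y_0=rnn_p\le d^3$. By~\eqref{eq:certtr} and $\eps\le1/10$ we have $y_{j+1}\le\frac32+\frac19y_j$, and hence $y_j\le2+9^{-j}d^3$. The last call thus starts with $\tr W_0\le3$. By Lemma~\ref{lem:dual} its output certifies
\[
\OPT\ge\frac{(1-\eps)e^{-\eps}}{e^\eps+4\eps}\ge(1-\eps)e^{-6\eps}\ge1-7\eps .
\]
Running all this with $\eps/10$ in place of $\eps$ gives the guarantees in the theorem.

We have $\gamma=O(\sqrt{\nu/\eps}\,\log(d/\eps))$, so a call takes $O(T)=O(\sqrt\nu\,\eps^{-5/2}\log^2(d/\eps))$ iterations. There are $O(\log d)$ calls, and an iteration makes $O(\log(d/\eps))$ queries. The remaining work consists of matrix functions and of the search for $u$, which is an eigenvector computation for $R^{-1/2}G(X)R^{-1/2}$.
\end{proof}

\section{From Approximate Decision to Approximate Optimization}\label{sec:opt}

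Compute $\Xin$ for the unscaled instance and let $\ell=1/\lambda_{\min}(\cC(\Xin))$. The point $\ell\Xin$ is feasible and has value at most $\ell$. Applying $\cC$ to~\eqref{eq:growth} for an optimal $X$ gives $I\preceq d^2\,\OPT\,\cC(\Xin)$. Thus $\ell/d^2\le\OPT\le\ell$.

Suppose that a procedure, given $M$, returns either a solution of value at most $aM$ or a certificate that $\OPT\ge M/b$. It must return a certificate when $M<\ell/(ad^2)$, and a solution when $M>b\ell$. A binary search over the powers of $1+\eps$ therefore finds two consecutive targets, with a certificate at the smaller one and a solution at the larger one. The two values are within a factor $(1+\eps)ab$. The search makes $O(\log(\eps^{-1}\log(abd)))$ calls. In particular, Theorem~\ref{thm:upper} gives a $(1+\eps)$-approximation with $\otil(\sqrt\nu/\eps^{5/2})$ queries.

For large approximation factors we cannot afford the phases of Section~\ref{sec:phases}. When $\cB$ is the identity, a warm start can be computed directly instead. We use the matrix form~\cite{Zha22} of the multiplicative iteration for John ellipsoids~\cite{CCLY19}; a proof is included in Appendix~\ref{app:round}.

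\begin{lemma}\label{lem:round}
With $O(\log d)$ queries one can find $W_0\succ0$ such that $\tr W_0\le1$ and $\cP(\cP^*(W_0)^{-1})\preceq2nI$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Let $\cB$ be the identity, $\eps=1/10$ and $\beta=\alpha/3$. After scaling the target to $1$, take $W_0$ from Lemma~\ref{lem:round} and put $X_0=\cP^*(W_0)^{-1}$. Then $L(X_0)=\cP^*(W_0)$. Since $W_0\preceq I$, we have $X_0\succeq\Xin$, and so $\Phi(X_0)\le N(X_0)\le3n\le\Gamma$. The start is valid.

One call to \textsc{Reweight} takes $\otil(\gamma/\beta)=\otil(\sqrt{n/\alpha})$ queries. It returns a solution of value at most $10/9$, or it certifies
\[
\OPT\ge\frac{(1-\eps)e^{-\eps}}{e^\eps+2\eps\beta}\ge\frac1{2\beta}.
\]
The binary search then gives the ratio $\frac{11}{10}\cdot\frac{10}9\cdot2\beta\le\alpha$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Theorem~\ref{thm:lower} will follow from a statement about a single map on $\Sy^k$.

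\begin{lemma}\label{lem:adv}
Let $T\ge1$ and $(T+1)^2\le k/2$, and fix a unit vector $b_0\in\R^k$. For every deterministic algorithm making $T$ queries to a map $\Sy^k\to\Sy^k$ and its adjoint, there are completely positive maps $\cE_0,\cE_1$, with $\cE_0(I),\cE_1(I)\succ0$, which give the same answers and have the following properties.
\begin{enumerate}
\item Every $X\succeq0$ with $\cE_0(X)\succeq b_0b_0^\top$ has $\tr X\ge1/3$.
\item Some $X\succeq0$ with $1/k\le\tr X\le64T^2/k$ has $\cE_1(X)\succeq b_0b_0^\top+I/k$.
\end{enumerate}
\end{lemma}

\subsection{Hiding a Vector from Matrix Queries}

Call $\rho\in\Sy^k$ \emph{flat} if $0\preceq\rho\preceq\frac2kI$. The proof below superposes vectors whose cross terms vanish, a device also used to construct quantum codes~\cite{KLV00}.

\begin{lemma}\label{lem:hide}
Let $X_1,\dots,X_t\in\Sy^k$, and let $E\subseteq\R^k$ be a subspace of dimension at least $k/2+t+1$. There are a unit vector $a\in E$ and a flat matrix $\rho$ with $a^\top X_sa=\ip\rho{X_s}$ for all $s\le t$.
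\end{lemma}
\begin{proof}
Let $w(a,\rho)\in\R^t$ have coordinates $\ip{aa^\top-\rho}{X_s}$. By compactness, some unit $a\in E$ and flat $\rho$ minimize its Euclidean norm. Let $w$ be this minimal vector and put $X=\sum_sw_sX_s$.

Let $E'$ consist of the vectors of $E$ orthogonal to $a,X_1a,\dots,X_ta$. Its dimension is at least $k/2$. So the orthogonal projection onto $E'$, divided by $\dim E'$, is a flat matrix $\rho'$. Averaging over an orthonormal basis of $E'$, we find a unit $a'\in E'$ with $a'^\top Xa'\le\ip{\rho'}X$. In other words, $w'=w(a',\rho')$ satisfies $\ip w{w'}\le0$.

For $\lambda\in[0,1]$, the vector $\sqrt{1-\lambda}\,a+\sqrt\lambda\,a'$ is a unit vector of $E$, and the matrix $(1-\lambda)\rho+\lambda\rho'$ is flat. Since $a'^\top X_sa=0$, this pair has residual $(1-\lambda)w+\lambda w'$. The derivative of its squared norm at $\lambda=0$ is at most $-2\|w\|^2$. Minimality forces $w=0$.
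\end{proof}

\subsection{The Resisting Oracle}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
We may give the algorithm $T$ rounds, where round $t$ consists of an adjoint query $Z_t$ followed by a forward query $X_t$.

\paragraph{The maps.} The oracle will choose orthonormal vectors $a_1,\dots,a_{T+1}$, orthonormal vectors $b_0,\dots,b_T$, and flat matrices $\rho_1,\dots,\rho_{T+1},\sigma_0,\dots,\sigma_T$. Let $\kappa=\sqrt{k/32}$. For $\xi\in\{0,1\}$, define a matrix $D$, with rows indexed by $1,\dots,T+1$ and columns by $0,\dots,T$, through
\[
(Dv)_1=\kappa\Big(\frac{v_0}{\sqrt T}-v_1\Big),\qquad (Dv)_i=\kappa(v_{i-1}-v_i)\quad(2\le i\le T),\qquad (Dv)_{T+1}=\xi\kappa v_T .
\]
An entry $D_{il}$ vanishes unless $l\in\{i-1,i\}$, and $\|D\|^2\le4\kappa^2=k/8$. Writing $\delta$ for the Kronecker symbol, put
\[
A_{ij}=a_ia_j^\top-\delta_{ij}\rho_i,\qquad B_{lm}=b_lb_m^\top-\delta_{lm}\sigma_l .
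\]
The map and its adjoint are
\begin{align}
\cE_\xi(X)&=\tr(X)I+\sum_{i,j,l,m}D_{il}D_{jm}\ip{A_{ij}}X\,B_{lm},\label{eq:fwd}\\
\cE_\xi^*(Z)&=\tr(Z)I+\sum_{i,j,l,m}D_{il}D_{jm}\ip{B_{lm}}Z\,A_{ij}.\label{eq:adj}
\end{align}
Both send symmetric matrices to symmetric matrices.

\paragraph{Answering queries.} Start with any unit vector $a_1$ and with $\rho_1=\sigma_0=0$. After the query $Z_t$, choose $(b_t,\sigma_t)$ by applying Lemma~\ref{lem:hide} to $Z_1,\dots,Z_t$, with $E$ the orthogonal complement of all $b_l$ and $Z_sb_l$ for $l<t$, $s\le t$. After the query $X_t$, choose $(a_{t+1},\rho_{t+1})$ by applying it to $X_1,\dots,X_t$, with $E$ the orthogonal complement of all $a_i$ and $X_sa_i$ for $i,s\le t$. In both cases $\dim E\ge k-t(t+1)\ge k/2+t+1$. These choices guarantee
\begin{equation}\label{eq:hidden}
\ip{B_{lm}}{Z_t}=0\ \text{ if }\max\{l,m\}\ge t,\qquad \ip{A_{ij}}{X_t}=0\ \text{ if }\max\{i,j\}>t .
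\end{equation}

The oracle answers $Z_t$ by~\eqref{eq:adj}, with the sum restricted to $l,m<t$. The nonzero terms have $i,j\le t$, so they involve only objects already chosen. It answers $X_t$ by~\eqref{eq:fwd}, with the sum restricted to $i,j\le t$. The nonzero terms have $l,m\le t$, and again everything has been chosen. By~\eqref{eq:hidden}, the omitted terms turn out to be zero, so the answers agree with the final maps. No answer uses row $T+1$ of $D$. Hence the answers are correct for both values of $\xi$.

\paragraph{Complete positivity.} We have $\ip{\cE_\xi(X)}Z=\ip J{X\otimes Z}$, where
\[
J=I+\sum_{i,j,l,m} D_{il}D_{jm}\,A_{ij}\otimes B_{lm}.
\]
Let $K=\sum_{i,l}D_{il}b_la_i^\top$ and $\psi=\sum_{i,l}D_{il}\,a_i\otimes b_l$. Then $\|K\|=\|D\|$ and $\psi^\top(X\otimes Z)\psi=\ip{KXK^\top}Z$. Expanding the products gives $J=I+\psi\psi^\top-J_1-J_2+J_3$, with
\[
J_1=\sum_i\rho_i\otimes Ka_ia_i^\top K^\top,\qquad
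J_2=\sum_lK^\top b_lb_l^\top K\otimes\sigma_l,\qquad
J_3=\sum_{i,l}D_{il}^2\,\rho_i\otimes\sigma_l .
\]
All three are positive semidefinite. By flatness,
\[
J_1\preceq\tfrac2kI\otimes KK^\top\preceq\tfrac14I,\qquad
J_2\preceq K^\top K\otimes\tfrac2kI\preceq\tfrac14I,\qquad
J_3\preceq\tfrac4{k^2}(T+1)\|D\|^2I\preceq\tfrac12I .
\]
Therefore $\frac12I+\psi\psi^\top\preceq J\preceq\frac32I+\psi\psi^\top$. In particular $J$ is a sum of positive semidefinite matrices of rank one. Each of them contributes a term $K_jXK_j^\top$, just as $\psi\psi^\top$ does, so $\cE_\xi$ is completely positive. Moreover, for $X\succeq0$,
\begin{equation}\label{eq:sandwich}
\tfrac12\tr(X)I+KXK^\top\preceq\cE_\xi(X)\preceq\tfrac32\tr(X)I+KXK^\top .
\end{equation}
This also shows that $\cE_\xi(I)\succ0$.

\paragraph{The two values.} For $\xi=0$, take $v=b_0+(b_1+\dots+b_T)/\sqrt T$. Then $K^\top v=0$ and $\|v\|^2=2$. If $\cE_0(X)\succeq b_0b_0^\top$, then~\eqref{eq:sandwich} gives $1\le v^\top\cE_0(X)v\le3\tr X$.

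For $\xi=1$, take $u=(\sqrt T/\kappa)(a_1+\dots+a_{T+1})$. The rows of $D$ telescope, so $Ku=b_0$. Also $\|u\|^2=32T(T+1)/k\in[2/k,\,64T^2/k]$. By~\eqref{eq:sandwich}, $X=uu^\top$ satisfies $\cE_1(X)\succeq I/k+b_0b_0^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $k=\min\{n,n_c\}$, and suppose that the algorithm makes at most $T<\sqrt{k/(192\alpha)}$ queries. One query is always needed, since the unknown map can be rescaled. So $T\ge1$ and $(T+1)^2\le4T^2\le k/2$.

Let $B=b_0b_0^\top+I/k$, and write $X_{[k]}$ for the leading $k\times k$ block of $X\in\Sy^n$. To a map $\cE$ on $\Sy^k$ we associate the instance
\[
\cP(X)=\tr(X)I_{n_p},\qquad \cC(X)=B^{-1/2}\cE(X_{[k]})B^{-1/2}\ \oplus\ k\tr(X_{[k]})\,I_{n_c-k}.
\]
A query to this instance can be answered with one query to $\cE$ or $\cE^*$. Lemma~\ref{lem:adv} thus gives two completely positive instances with the same transcript, one with $\OPT\ge1/3$ and one with $\OPT\le64T^2/k$. Their ratio is at least $k/(192T^2)>\alpha$, so the output is wrong on one of them.

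The same bound holds with $k=\min\{n,n_p\}$. To see this, construct the map above from $\Sy^{n_p}$ to $\Sy^n$ and call it $\cC'$. Use $\cP=\cC'^*$ and $\cC(X)=\tr(X)I_{n_c}$. Since $\cC'(I)\succ0$, Slater's condition holds, and semidefinite duality gives
\[
1/\OPT=\max\{\tr X:\cC'^*(X)\preceq I,\ X\succeq0\}=\min\{\tr Y:\cC'(Y)\succeq I,\ Y\succeq0\}.
\]
So the two optimal values have the same ratio as before. One of the two choices of $k$ is at least $\nu/2$, and $\sqrt{384}<20$.
\end{proof}

\subsection{A Consequence for Matrix IRLS}

Consider minimizing the nuclear norm $\|H\|_*$ over the matrices $H\in\R^{k\times k^2}$ which satisfy a linear system $\mathcal A(H)=b$. A \emph{one-sided reweighting method} chooses a $k\times k$ weight $X_t\succ0$ as a deterministic function of the Gram matrices $H_sH_s^\top$, $s<t$, and sets
\[
H_t=\arg\min\{\tr(H^\top X_t^{-1}H):\mathcal A(H)=b\}.
\]
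The usual rule $X_t=(H_{t-1}H_{t-1}^\top+\delta_t^2I)^{1/2}$ is an example, for any smoothing schedule determined by these matrices.

\begin{corollary}\label{cor:irls}
Every one-sided reweighting method has an instance on which $\|H_t\|_*$ exceeds twice the optimum for all $t\le\sqrt k/56$.
\end{corollary}
\begin{proof}
Given $\cE(X)=\sum_{j=1}^{k^2}K_jXK_j^\top$ with $\cE(I)\succ0$, let $b=b_0$ and $\mathcal A(H)=\sum_jK_jh_j$, where the $h_j$ are the columns of $H$. For a weight $X$, the least squares solution is $h_j=XK_j^\top\phi$ with $\phi=\cE(X)^{-1}b$. Its value is $b^\top\cE(X)^{-1}b$, and $HH^\top=X\cE^*(\phi\phi^\top)X$. So each step can be simulated by two queries. Since $\|H\|_*^2=\inf\{\tr(H^\top X^{-1}H):X\succ0,\ \tr X=1\}$, the squared optimum is
\[
\min\{\tr X:X\succeq0,\ \cE(X)\succeq bb^\top\}.
\]

We may assume $k\ge56^2$. Apply Lemma~\ref{lem:adv} with $T=2\lfloor\sqrt k/56\rfloor$. During the first $T/2$ steps the two instances produce the same Gram matrices, and hence the same nuclear norms. The first instance shows that $\|H_t\|_*^2\ge1/3$. The squared optimum of the second is at most $64T^2/k\le256/56^2<1/12$.
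\end{proof}

\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:hess}}\label{app:hess}

\begin{proof}
Let $A\succ0$ and $0\preceq B\preceq cA$, let $p\ne0$ be an integer, and put $h(s)=\tr\big(B(A+sB)^p\big)$. We claim that
\begin{equation}\label{eq:h}
0\le h'(0)/p\le c\,h(0).
\end{equation}
In an eigenbasis of $A$, with the quotient read as a derivative when $\lambda_i=\lambda_j$,
\[
\frac{h'(0)}p=\sum_{i,j}B_{ij}^2\,\frac{\lambda_i^p-\lambda_j^p}{p(\lambda_i-\lambda_j)}.
\]
The quotient is a symmetric average of monomials $\lambda_i^a\lambda_j^{p-1-a}$, with $a$ between $-1$ and $p$. The expression $\lambda_i^a\lambda_j^{p-1-a}+\lambda_j^a\lambda_i^{p-1-a}$ is convex in $a$, and equals $\lambda_i^p/\lambda_j+\lambda_j^p/\lambda_i$ at both endpoints. Therefore
\[
0\le h'(0)/p\le\sum_{i,j}B_{ij}^2\,\lambda_i^p/\lambda_j=\tr(A^pBA^{-1}B).
\]
Since $BA^{-1}B\preceq cB$, the claim follows.

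For part 1, let primes denote derivatives at $X$ along $\Delta$. For $f=V$, apply~\eqref{eq:h} with $(A,B,p)=(\cB(X),\cB(\Delta),-1)$; here $f'=h$. For $f=N$ use $(\cP(X),\cP(\Delta),q-1)$, and for $f=F$ use $(\cC(X),\cC(\Delta),-q-1)$. In these two cases $\tr A^{p+1}=f^{p+1}$ and $f'=f^{-p}h$. Hence $0\le f'\le cf$, and
\[
f''=p\left(f^{-p}\,\frac{h'}p-\frac{(f')^2}f\right).
\]
Both terms in the parentheses lie in $[0,cf']$, so $|f''|\le(q+1)cf'$.

For part 2, inequality~\eqref{eq:trace} gives $\cB(\Delta)\preceq\ip{L(X)}\Delta\,\cB(X)\preceq\cB(X)$. For $|s|\le\tau$ we thus have $\cB(X+s\Delta)\succeq(1-\tau)\cB(X)$, and part 1 applies at $X+s\Delta$ with $c=1/(1-\tau)$. By Gr\"onwall's inequality, $\ip{\nabla f(X+s\Delta)}\Delta$ stays within a factor
\[
\exp\frac{(q+1)\tau}{1-\tau}=\exp\frac{q+1}{4q-1}\le2
\]
of its value at $s=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:line}}\label{app:line}

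\begin{proof}
The statement does not depend on the scale of $U$, so assume $N(U)=1$. Let $g(\theta)=\Phi(X+\theta U)$, which is convex, and let $\Theta=4\Gamma/\eps$. If $g'(0)\ge0$, return $\theta=0$. If $g'(\Theta)<0$, return $\theta=\Theta$. In the latter case $\Phi(X')\le\Gamma$ and $N(X')\ge\Theta$, so $X'$ is good by Lemma~\ref{lem:range}.

Otherwise bisect $[0,\Theta]$, keeping $g'<0$ at the left endpoint and $g'\ge0$ at the right one. Stop when the length is at most $\tau/(2(q+1)d^2\Theta)$, which takes $O(\log(d/\eps))$ steps, and return the right endpoint $\theta$. The final interval contains a zero $\theta_0$ of $g'$. On $[\theta_0,\theta]$ we have $g'\ge0$, and therefore $\ip GU\le\ip QU\le N(U)=1$; the second inequality holds because $N$ is convex and homogeneous. By~\eqref{eq:growth}, $U\preceq d^2\Xin\preceq d^2X$. Lemma~\ref{lem:hess}(1) now gives $g''\le2(q+1)d^2$ on $[\theta_0,\theta]$. Hence $0\le g'(\theta)\le\tau/\Theta$, which implies~\eqref{eq:line}.
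\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

\begin{proof}
We first check that $A\mapsto\cP(A^{-1})^{-1}$ is operator concave on positive definite matrices, a fact going back to Ando~\cite{And79}. Diagonalize the endpoints of a segment $A_s$ by a common congruence. This gives $A_s^{-1}=\sum_iw_iw_i^\top/r_i(s)$, with each $r_i$ positive and affine in $s$. With $P_i=\cP(w_iw_i^\top)\succeq0$, every vector $v$ satisfies
\[
v^\top\cP(A_s^{-1})^{-1}v=\min\Big\{\sum_ir_i(s)\|x_i\|^2:\ \sum_iP_i^{1/2}x_i=v\Big\}.
\]
This is an electrical energy with resistances $r_i(s)$. As a minimum of affine functions, it is concave in $s$.

Put $H(Y)=\frac1n\cP(\cP^*(Y)^{-1})$. The logarithm is operator increasing and operator concave, so $Y\mapsto\log H(Y)$ is operator convex. Start from $Y_1=I/n_p$ and iterate
\[
Y_{j+1}=\exp\big(\log Y_j+\log H(Y_j)\big),\qquad j=1,\dots,m=\lceil\log_2d\rceil .
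\]
By Golden--Thompson, $\tr Y_{j+1}\le\ip{Y_j}{H(Y_j)}=1$. In particular $\log Y_{m+1}\preceq0$, and so $\sum_{j\le m}\log H(Y_j)\preceq(\ln n_p)I$. The average $W_0=\frac1m\sum_{j\le m}Y_j$ has trace at most $1$, and by convexity $\log H(W_0)\preceq(\ln2)I$.
\end{proof}

\end{document}
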